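# A Strong Gaussian Limit Law for Resolvents and the Spectra of Perturbed Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wigner matrix $W$ whose i.i.d. entries have all moments is considered. A corner of fixed size of its resolvent is coupled with one random power series, Gaussian except for its constant term. The approximation holds at all points whose distance from the spectrum exceeds the local eigenvalue spacing by a power of $N$, and the error is $N^{-1+\varepsilon}$ divided by that distance. A Komlós–Major–Tusnády theorem with the optimal exponent follows for the spectral measures of coordinate vectors. In arbitrary deterministic directions the approximation holds with an additional error $N^{-1/2+\varepsilon}$. The eigenvalues of $a(z)W-b(z)I+UC(z)U^*$ in the corresponding bounded region (for general $U$, in its mesoscopic part) are matched one by one with the zeros of an explicit random determinant, simultaneously for all $C(z)$ of fixed size and bounded degree. This includes polynomials whose deterministic limit equation vanishes identically.

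## Introduction

### Motivation

The local semicircle law [4] says that the resolvent of an $N\times N$ Wigner matrix $W$ is close to a deterministic scalar matrix, almost down to the eigenvalue spacing. Pagacz and Wojtylak [19] made such limit laws into a tool for nonlinear eigenvalue problems. After a low-rank polynomial perturbation, new eigenvalues can appear only where a small deterministic matrix function $K(z)$ is nearly singular.

The method locates the outliers near isolated zeros of $\det K$. It cannot describe the spectrum where the distance of $K$ from singularity is below the error of the local law. For matrices this happens near critical couplings. For polynomials it can happen on open sets: for
$$z^2I+zW+I-e_1e_1^*$$
the function $K$ vanishes on the whole unit disc. The spectrum is then decided by the error term of the local law. Our aim is to identify that term as a single random function on all scales.

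### The results

Throughout, $W$ is real symmetric or complex Hermitian and satisfies Definition 1, and $n$ is fixed. We parametrise $z\notin[-2,2]$ by $z=-m-1/m$ with $|m|<1$. The main object is the $n\times n$ matrix series
$$\Gamma(m)=\sum_{k\ge0}g_km^k$$
with independent coefficients. For $k\ge2$ they are GOE or GUE matrices. Only $g_0$ and $g_1$ depend on the law of the entries.

**Section 1** collects notation and known estimates. In **Section 2** we couple any number of quadratic forms with zero diagonals and $\sum A_i^2\le I$, in bounded independent variables, with a Gaussian vector. The error is polylogarithmic (**Proposition 4**).

**Section 3** contains the main results. In short, **Theorem 5** reads as follows.

*Let $U=[e_1,\dots,e_n]$. There is a coupling of $W$ and $\Gamma$ such that, with high probability,*
$$U^*(W-z)^{-1}U=mI-\frac{m^2}{\sqrt N}\Gamma(m)+O\Big(\frac{N^{\varepsilon}}{N\min\{1,\operatorname{dist}(z,[-2,2])\}}\Big)$$
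*for all $z$ whose distance from $[-2,2]$ is at least $N^\omega$ local eigenvalue spacings, the edges included.*

**Theorem 7** extends this to every deterministic isometry $U$, with an additional error $N^{-1/2+\varepsilon}$. That version is informative on mesoscopic scales only. By **Corollary 8**, the spectral distribution function of a coordinate vector lies within $N^{-1+\varepsilon}$ of the semicircle law plus $N^{-1/2}$ times a Brownian bridge with two modified modes. The exponent $-1$ cannot be improved.

**Theorem 10** turns these approximations into a description of the eigenvalues of $a(z)W-b(z)I+UC(z)U^*$. In the bounded part of the region where the approximation is informative, they are paired with the zeros of a determinant built from $\Gamma$. No invertibility, genericity or norm bound is required of $C$, and one event serves for all $C$ of a given degree.

**Section 4** treats fixed perturbations in coordinate directions with $\det K\equiv0$. Their eigenvalues converge to a random point process, and the resolvent has no limit law in the sense of [19] (**Theorem 12**).

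### Relation to existing results

Brownian limits for eigenvectors go back to Silverstein [22]. For Wigner matrices see [1, 2], and see [3] for quantitative results on individual eigenvectors. Central limit theorems for functions of $W$, on macroscopic and mesoscopic scales, are proved in [7, 12, 20]. These results give limits in distribution rather than one approximation on all scales. For the GOE and GUE the eigenvectors are Haar distributed, and Corollary 8 essentially reduces to the theorem of Komlós, Major and Tusnády [16]. We know of no earlier strong approximation for general Wigner matrices.

Non-real outliers are studied in [18, 19, 21]. The critical rank-one perturbation is analysed in [9] through the local law and in [14] through the mean density for the GUE. Zeros of random analytic functions occur as outliers of non-Hermitian and unitary models in [5, 13, 25]. An exactly solvable Gaussian model related to our last example appears in [17].

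We use several known ideas. The martingale embedding and the coupling through square roots of covariances come from Eldan, Mikulincer and Zhai [10]. Dyadic constructions come from [16], random selectors from decoupling theory [8], and characteristics from [23]. The logarithmic bound for square roots is in the spirit of Kato [15]. The new ingredients are a covariance estimate for quadratic forms that is free of their number, a row-by-row coupling, and a lower bound valid for all polynomials in $(m,\Gamma(m))$ at once.

### The outcome

The paper gives a second-order limit law for the resolvent, and a description of the eigenvalues inside the sets that first-order laws leave undecided. We do not treat variance profiles, sample covariance matrices, growing rank, or the scale of the eigenvalue spacing itself.

## 1. Preliminaries

### 1.1. Linear algebra

Let $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). Let $\mathcal H$ be the real space of self-adjoint $n\times n$ matrices over $\mathbb F$, and $\mathcal V=\mathcal H+\mathrm i\mathcal H$. By $F$ we denote both the semicircle law and its distribution function. For $|m|<1$ put
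$$j(m)=-m-m^{-1},\qquad \rho(m)=1-|m|,\qquad d(m)=\rho(m)\,|1-m^2|.$$
The inverse $m(z)$ of $j$ is the Stieltjes transform of $F$. We have
$$\frac1{\lambda-j(m)}=\sum_{k\ge0}\pi_k(\lambda)m^{k+1},\tag{1}$$
where the $\pi_k$ are Chebyshev polynomials, orthonormal in $L^2(F)$. The identity $|j(m)+2\cos\theta|=|m-e^{\mathrm i\theta}||m-e^{-\mathrm i\theta}|/|m|$ gives $\operatorname{dist}(j(m),[-2,2])\asymp d(m)/|m|$. For $\omega\in(0,1)$ let
$$\mathbf D_{N,\omega}=\{m:\ |m|<1,\ N\rho(m)|1-m^2|^2\ge N^\omega\}.$$
For $|m|\ge1/2$, the quantity $N\rho|1-m^2|^2$ is comparable to the distance of $j(m)$ from $[-2,2]$, measured in local eigenvalue spacings. On $\mathbf D_{N,\omega}$,
$$|j(m)\pm2|\ge\tfrac14N^{-2/3+2\omega/3},\qquad \frac1{Nd}\le\frac{N^{-\omega/2}}{\sqrt{N\rho}},\qquad \frac1{N\rho}\le\frac2{Nd}.\tag{2}$$

For $U\in\mathbb F^{N\times n}$ with $U^*U=I$ put
$$G_N(m)=U^*(W-j(m))^{-1}U,\qquad S_N(m)=G_N(m)^{-1}.$$
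If $[U,U_\perp]$ is unitary, then $S_N(m)$ is the Schur complement of $U_\perp^*WU_\perp-j(m)$ in $W-j(m)$. Hence $S_N(m)-m^{-1}I$ takes values in $\mathcal V$ and is holomorphic, also at $m=0$, as long as $j(m)\notin[-\|W\|,\|W\|]$.

### 1.2. Probability theory

An event holds *with high probability* if for every $\gamma$ its probability exceeds $1-N^{-\gamma}$ for large $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\varepsilon Y$ with high probability for every $\varepsilon>0$. Bounds with a parameter hold simultaneously in that parameter. We enlarge the probability space whenever necessary.

Two standard moment bounds are used freely. A linear or centred quadratic form in independent centred variables with bounded moments is $O_\prec$ of the Euclidean norm of its coefficients. A martingale whose increments are $O_\prec(a_k)$ and have polynomially bounded moments is $O_\prec((\sum a_k^2)^{1/2})$, for deterministic $a_k$ bounded below by a power of $N$.

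**Definition 1.** A *Wigner matrix* is a self-adjoint matrix $W$ over $\mathbb F$ with independent entries on and above the diagonal, such that:

- the entries of $\sqrt NW$ above the diagonal are copies of a centred variable $\xi$ with $\mathbb E|\xi|^2=1$; for $\beta=2$, its real and imaginary parts are independent with variance $1/2$;
- the diagonal entries of $\sqrt NW$ are i.i.d., centred and of positive variance;
- both laws are independent of $N$ and have all moments.

A centred Gaussian $g\in\mathcal H$ is *standard* if $\mathbb E\operatorname{tr}(gA)\operatorname{tr}(gA')=\frac2\beta\operatorname{tr}AA'$ for $A,A'\in\mathcal H$. We put $\Gamma(m)=\sum_{k\ge0}g_km^k$, with the following independent coefficients. The matrix $g_0$ is distributed as the $n\times n$ corner of $\sqrt NW$. The matrix $g_1$ is like a standard one, but its diagonal entries have variance $\mathbb E|\xi|^4-1$. The matrices $g_2,g_3,\dots$ are standard.

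Note that $\|\Gamma(m)\|\prec\rho(m)^{-1/2}$ for $\rho(m)\ge N^{-2}$.

Let $P(J)$ be the spectral projection of $W$ for an interval $J$, and $P(\lambda)=P((-\infty,\lambda])$. We quote rigidity [11, Section 7] and the isotropic law [4, Theorem 2.12]. Both apply after multiplying $W$ by a harmless factor $1+O(1/N)$.

**(W1)** $\sup_J|\operatorname{tr}P(J)-NF(J)|\prec1$ and $(\|W\|-2)_+\prec N^{-2/3}$.

**(W2)** For deterministic unit vectors $v,w$, and for $|\operatorname{Re}z|\le\omega^{-1}$ and $N^{-1+\omega}\le\eta=\operatorname{Im}z\le\omega^{-1}$,
$$|v^*(W-z)^{-1}w-m(z)v^*w|\prec\sqrt{\frac{\operatorname{Im}m(z)}{N\eta}}+\frac1{N\eta}.$$

Suppose that $E(\lambda)$ vanishes to the left of the convex hull of $[-2,2]$ and the spectrum, and is constant to the right of it. Integration by parts, (W1) and (2) give
$$\Big\|\int\frac{dE(\lambda)}{\lambda-j(m)}\Big\|\prec\frac{\sup\|E\|}{d(m)},\qquad m\in\mathbf D_{N,\omega}.\tag{3}$$
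We also use Pleijel's formula (cf. [12]). If $s$ is the Stieltjes transform of a finite positive measure $\nu$, and $\mathcal L$ joins $x+\mathrm i\eta$ to $y+\mathrm i\eta$ in the upper half-plane, then
$$\nu([x,y])=\frac1\pi\operatorname{Im}\int_{\mathcal L}s(z)\,dz+O\big(\eta|s(x+\mathrm i\eta)|+\eta|s(y+\mathrm i\eta)|\big).\tag{4}$$

**Lemma 2.** *Let $v,w$ be deterministic unit vectors. Simultaneously in the interval $J$,*
$$|v^*P(J)w-F(J)v^*w|\prec\sqrt{F(J)/N}+1/N.\tag{5}$$
*For $m\in\mathbf D_{N,\omega}$, the resolvent $R=(W-j(m))^{-1}$ satisfies*
$$\|R\|\prec1/d,\qquad\|Rv\|^2\prec1/\rho,\qquad|N^{-1}\operatorname{tr}R-m|\prec1/(Nd).\tag{6}$$

*Proof.* By polarisation take $v=w$. Let $\eta=N^{-1+\omega'}$ with $\omega'$ arbitrarily small. By (W2), intervals of length at most $\eta$ have mass $O_\prec(\eta)$. Together with (W1), this also disposes of $\mathbb R\setminus[-2,2]$.

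For a longer interval $J\subset[-2,2]$ use (4), with $\mathcal L$ running along three sides of a rectangle up to height $|J|$. On this path $\operatorname{Im}m\le CF(J)/|J|$. Hence the right side of (W2) integrates to $O(\sqrt{F(J)/N}+N^{-1}\log N)$, which proves (5).

The first and third bounds in (6) follow from (W1), (2) and (3). By (5), $v^*P(J)v\prec F(J)+1/N$. Integrating over the level sets of $|\lambda-j(m)|^{-2}$ and using (1), we get $\|Rv\|^2\prec\rho^{-1}+(Nd^2)^{-1}\le2/\rho$. ∎

## 2. Gaussian coupling of quadratic forms

In this section $p\ge2+\log M$, and $\|\cdot\|_p$ is the $L^p$ norm of the Euclidean or operator norm. We write $A\lesssim B$ for $A\le Cp^CB$, where $C$ depends only on the number $r$ below. If $\zeta$ has independent coordinates bounded by $1$ and $L$ is a matrix, Talagrand's convex concentration inequality [24] gives
$$\big\|\,\|L\zeta\|-(\mathbb E\|L\zeta\|^2)^{1/2}\big\|_p\lesssim\|L\|.\tag{7}$$

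**Lemma 3.** *Let $\zeta_1,\dots,\zeta_M$ be independent, and let $\zeta'$ be an independent copy of $\zeta$. Let $\phi_a(\zeta_a,\zeta)$ be bounded vector-valued functions with mean zero in the first argument. Suppose that, in the second argument, $\phi_a$ is a sum of functions of at most two of the $\zeta_b$, $b\ne a$. Then*
$$\Big\|\sum_a\phi_a(\zeta_a,\zeta)\Big\|_p\lesssim\Big\|\Big(\sum_a\|\phi_a(\zeta'_a,\zeta)\|^2\Big)^{1/2}\Big\|_p.$$

*Proof.* Let $S$ be the sum on the left and $S'=\sum_a\phi_a(\zeta_a',\zeta)$. For a set $J$ of indices put $S_J=\sum_{a\notin J}\mathbb E[\phi_a\mid\zeta_a,\zeta_J]$. This has the law of $\mathbb E[S'\mid\zeta_J,\zeta'_{J^c}]$, so $\|S_J\|_p\le\|S'\|_p$.

Put each index in $J$ independently with probability $\theta$. The average of $S_J$ over $J$ is $(1-\theta)\varphi(\theta)$, where $\varphi$ is a polynomial of degree at most two and $\varphi(1)=S$. Since $\varphi(1)=\varphi(0)-3\varphi(1/3)+3\varphi(2/3)$, we get $\|S\|_p\le15\|S'\|_p$. Given $\zeta$, the terms of $S'$ are independent and centred. Symmetrisation and the Khintchine–Kahane inequality finish the proof. ∎

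**Proposition 4.** *Let $x_1,\dots,x_M$ be independent centred real variables with $|x_a|\le1$. Let $\Xi$ be one of the following vectors.*

**(L)** *$\Xi=\sum_ax_av_a$, where $v_a\in\mathbb R^q$ and $\|v_a\|\le1$.*

**(Q)** *$\Xi=(\frac12x^\top A_1x,\dots,\frac12x^\top A_qx,L_1,\dots,L_r)$. Here the $A_i$ are real symmetric with zero diagonal, $\sum_iA_i^2\le I$, and $L_l=\sum_{a\in J_l}(x_a^2-\mathbb Ex_a^2)$ with disjoint sets $J_l$.*

*Then $\Xi$ can be coupled with a centred Gaussian vector $Z$ of the same covariance so that $\|\langle h,\Xi-Z\rangle\|_p\lesssim\|h\|$ for all deterministic $h$ and all $p\ge2+\log M$.*

*Proof.* *I: Embedding.* Write $x_a=f_a(b_a(1))$, with independent Brownian motions $b_a$ and nondecreasing $f_a$. For $|\phi|\le1$, the Itô integrand of $\mathbb E[\phi(b_a(1))\mid b_a(t)]$ is bounded by $(1-t)^{-1/2}$. This integrand is a martingale, and it is nonnegative if $\phi$ is nondecreasing.

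Change time by $t=1-e^{-s}$, let $\mathbb E_s$ be the conditional expectation at time $s$, and put $x_a(s)=\mathbb E_sx_a$. With independent Brownian motions $B_a$,
$$dx_a(s)=\sigma_a\,dB_a,\qquad d\,\mathbb E_s[x_a^2]=\tau_a\,dB_a,\qquad 0\le\sigma_a\le1,\quad|\tau_a|\le1,\quad\mathbb E\sigma_a\le e^{-s/2}.$$
Hence $\mathbb E(x_a-x_a(s))^2\le2e^{-s/2}$. On the cube, $\Xi$ is bounded by $CM$ and is $C\sqrt M$-Lipschitz. Thus $\Xi(s)=\mathbb E_s\Xi$ satisfies $\mathbb E\|\Xi-\Xi(s)\|^2\le CM^2e^{-s/2}$, and
$$\|\Xi-\Xi(s_0)\|_p\le1\quad\text{for }s_0=Cp^2.\tag{8}$$

In steps II–IV the time $s$ is fixed, $x$ means $x(s)$, and $\zeta_a=(x_a,\sigma_a,\tau_a)$. Put $\alpha_{ab}=((A_i)_{ab})_i\in\mathbb R^q$, so that $\alpha_{aa}=0$ and $\sum_b\|\alpha_{ab}\|^2\le1$. Let $y_a=\sum_b\alpha_{ab}x_b$ in case (Q) and $y_a=v_a$ in case (L). The first $q$ coordinates of $d\Xi(s)$ are $T^\top dB$, where $T$ has rows $\sigma_ay_a^\top$. Put $\Sigma=T^\top T$, $\bar\Sigma=\mathbb E\Sigma$ and $\bar\sigma_a^2=\mathbb E\sigma_a^2$.

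*II: The covariance.* We claim that for $h\in\mathbb R^q$,
$$\|(\Sigma-\bar\Sigma)h\|_p\lesssim v+\|h\|,\qquad v=\|\bar\Sigma^{1/2}h\|.\tag{9}$$
Let $Y=\max_a\|y_a\|$ and $\mathcal N^2=\sum_a\bar\sigma_a^2\langle y_a,h\rangle^2$, so that $\mathbb E\mathcal N^2=v^2$. In case (Q), $\langle y_a,h\rangle=(Hx)_a$, where $H=\sum h_iA_i$ has norm at most $\|h\|$. By (7), $\|Y\|_p\lesssim1$ and $\|\mathcal N\|_p\lesssim v+\|h\|$. Both bounds are trivial in case (L).

Write $(\Sigma-\bar\Sigma)h=S_1+S_2$, with $S_1=\sum_a(\sigma_a^2-\bar\sigma_a^2)y_a\langle y_a,h\rangle$. Lemma 3, followed by (7) for $\sigma'$ given $\zeta$, yields
$$\|S_1\|_p\lesssim\Big\|Y\Big(\sum_a(\sigma_a'^2+\bar\sigma_a^2)\langle y_a,h\rangle^2\Big)^{1/2}\Big\|_p\lesssim v+\|h\|.$$
In case (L), $S_2=0$. In case (Q) put
$$w_b=\sum_a\bar\sigma_a^2\alpha_{ab}(Hx)_a,\qquad c_b=\sum_a\bar\sigma_a^2\alpha_{ab}H_{ab}.$$
Then $w_b-x_bc_b$ does not depend on $x_b$, and
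$$S_2=\sum_b\big[x_b(w_b-x_bc_b)+(x_b^2-\mathbb Ex_b^2)c_b\big].$$
The condition $\sum A_i^2\le I$ gives $\sum_b\|w_b\|^2\le\mathcal N^2$. Also $\|c_b\|^2\le\sum_a\bar\sigma_a^2H_{ab}^2\le\|h\|^2$, and therefore $\sum_b\mathbb Ex_b^2\,\|c_b\|^2\le v^2$. By Lemma 3 and (7),
$$\|S_2\|_p\lesssim\|\mathcal N\|_p+\Big\|\Big(\sum_b(x_b^2+x_b'^2+\mathbb Ex_b^2)\|c_b\|^2\Big)^{1/2}\Big\|_p\lesssim v+\|h\|.$$
This proves (9).

*III: The sums $L_l$.* Their integrands are the orthogonal vectors $\theta_l=(\tau_a\mathbf 1_{a\in J_l})_a$. Put $\bar\theta_l^2=\mathbb E\|\theta_l\|^2$. By (7), $\big\|\|\theta_l\|-\bar\theta_l\big\|_p\lesssim1$. The vector
$$T^\top\theta_l=\sum_bx_b\sum_{a\in J_l}\sigma_a\tau_a\alpha_{ab}$$
is centred. Lemma 3 and $\sum A_i^2\le I$ give $\|T^\top\theta_l\|_p\lesssim\|\theta_l\|_p\lesssim1+\bar\theta_l$.

Let $\Pi$ project onto the span of those $\theta_l$ with $\|\theta_l\|\ge1$; in case (L), $\Pi=0$. Then
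$$\|\Pi T\|\le\sum_l\frac{\|T^\top\theta_l\|}{\max(1,\|\theta_l\|)},\qquad\text{so}\qquad\|\Pi T\|_p\lesssim1.$$
Replace the integrands $T,\theta_l$ by $(I-\Pi)T,\Pi\theta_l$. This changes them by $\lesssim1$ in $L^p$. It produces a martingale $\tilde\Xi$ with covariation rate
$$\tilde S=\tilde\Sigma\oplus\operatorname{diag}(\|\Pi\theta_l\|^2),\qquad\tilde\Sigma=\Sigma-T^\top\Pi T.$$
The estimate (9) holds for $\tilde\Sigma$ too. Since $\mathbb ET^\top\theta_l=0$, the matrix $\bar S=\bar\Sigma\oplus\operatorname{diag}(\bar\theta_l^2)$ is the expected covariation rate of $\Xi(s)$.

*IV: Square roots.* With the deterministic vectors $h_u=(\bar\Sigma+u^2)^{-1}h$,
$$(\tilde\Sigma^{1/2}-\bar\Sigma^{1/2})h=\frac2\pi\int_0^\infty u^2(\tilde\Sigma+u^2)^{-1}(\tilde\Sigma-\bar\Sigma)h_u\,du.$$
The integrand equals $u^2[(\bar\Sigma+u^2)^{-1}-(\tilde\Sigma+u^2)^{-1}]h$, so its norm is at most $\|h\|$. For $u\ge1$ we use (9) and $\|\bar\Sigma\|\le M$. They bound its $L^p$ norm by $\lesssim\min(u^{-1},\sqrt Mu^{-2})\|h\|$. As $\log M\le p$, we obtain $\|(\tilde S^{1/2}-\bar S^{1/2})h\|_p\lesssim\|h\|$ for all $h$.

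*V: The coupling.* Represent $\tilde\Xi=\int\tilde S^{1/2}d\tilde B$ with a Brownian motion $\tilde B$, and set $Z=\int_0^\infty\bar S^{1/2}d\tilde B$. This vector is Gaussian with the covariance of $\Xi$. On $[0,s_0]$ apply the Burkholder–Davis–Gundy inequality with the bounds of steps III and IV. The remaining part of $\Xi$ is controlled by (8). The remaining part of $Z$ is Gaussian with the same covariance as that of $\Xi$, so it is controlled as well. ∎

The construction is measurable in the coefficients, so it can be applied conditionally. It also applies to copies of $\xi$. Truncate their real coordinates at a level $N^{o(1)}$, chosen so that the tails are smaller than every power of $N$, and restore the mean and the variance. For vectors of polynomial length, the error is then $O_\prec(1)$ in all coordinates simultaneously.

## 3. Main results

We assume that

**(a1)** $W$ is a Wigner matrix in the sense of Definition 1;

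**(a2)** $n$ is fixed and $U\in\mathbb F^{N\times n}$ is deterministic, with $U^*U=I$.

### 3.1. The resolvent

**Theorem 5.** *Assume* (a1) *and let $U=[e_1,\dots,e_n]$. For each $N$ there is a coupling of $W$ and $\Gamma$ such that, for every $\omega\in(0,1)$,*
$$\Big\|S_N(m)-\frac Im-\frac{\Gamma(m)}{\sqrt N}\Big\|+\Big\|G_N(m)-mI+\frac{m^2\Gamma(m)}{\sqrt N}\Big\|\prec\frac1{Nd(m)}\tag{10}$$
*simultaneously in $m\in\mathbf D_{N,\omega}$. For $|\operatorname{Re}j(m)|\le3$ and $N^{-1+\omega}\le\operatorname{Im}j(m)\le1$, the same holds with $d(m)$ replaced by $\operatorname{Im}j(m)$.*

*Proof.* Let $M=N-n$ and write
$$W=\frac1{\sqrt N}\begin{bmatrix}g_0&Y^*\\Y&\sqrt NB\end{bmatrix}.$$
The estimates of Section 1 apply to $B$, and in this proof $P(\lambda)$ refers to $B$. Condition on $g_0$ and $B$. For $J\subset\{1,\dots,M\}$, let $P_J$ project onto the corresponding ordered eigenvectors of $B$, and put $P_k=P_{\{1,\dots,k\}}$. A superscript $\circ$ means that the diagonal is set to zero.

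Apply Proposition 4(Q), in the real coordinates of $Y$, to three families:

- the real coordinates of $Y^*P_J^\circ Y$, for all dyadic intervals $J$;
- the real coordinates of the off-diagonal entries of $Y^*Y$;
- the centred diagonal entries of $Y^*Y$, which serve as the $L_l$.

The projections of each dyadic level add up to $I$. Thus $\sum_J(P_J^\circ)^2\le C\log N$, and $\sum A_i^2\le C\log N$. Every initial segment is a union of $O(\log N)$ dyadic intervals. We therefore obtain Gaussian matrices $Z_k$ and $g_1$ with
$$Y^*P_k^\circ Y=Z_k+O_\prec(1),\qquad Y^*Y=MI-\sqrt Ng_1+O_\prec(1).$$
The matrix $g_1$ has the law required in Definition 1. It is independent of $(Z_k)$, because $Y^*Y$ is uncorrelated with each $Y^*P_k^\circ Y$. The covariance of $Z_k$ and $Z_l$ is $\operatorname{tr}P_k^\circ P_l^\circ$ times the standard one.

Put $\delta_{k,a}=(P_k)_{aa}-k/M$, and take new independent standard matrices $g'_a$. Since
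$$\operatorname{tr}P_k^\circ P_l^\circ+\sum_a\delta_{k,a}\delta_{l,a}=\min(k,l)-kl/M,$$
we have $Z_k+\sum_a\delta_{k,a}g_a'=\sqrt M\mathcal B(k/M)$ for a standard $\mathcal H$-valued Brownian bridge $\mathcal B$. The conditional law of $(g_1,\mathcal B)$ does not depend on $(g_0,B)$. So $g_0$, $g_1$ and $\mathcal B$ are independent.

Let $k=\operatorname{tr}P(\lambda)$. By (W1) and (5), $|k-NF(\lambda)|\prec1$ and $\sum_a\delta_{k,a}^2\prec1$. Hence $\sum_a\delta_{k,a}g'_a$ is $O_\prec(1)$. So is $\sum_a\delta_{k,a}(Y_a^*Y_a-I)$, where $Y_a$ are the rows of $Y$. As $\sum_a\delta_{k,a}=0$,
$$Y^*P(\lambda)Y=Y^*P_k^\circ Y+\frac kMY^*Y+O_\prec(1).$$
The modulus of continuity of $\mathcal B$ now gives, simultaneously in $\lambda$,
$$Y^*P(\lambda)Y=NF(\lambda)I+\sqrt N\big(\mathcal B(F(\lambda))-F(\lambda)g_1\big)+O_\prec(1).\tag{11}$$

Insert (11) into
$$S_N(m)=\frac{g_0}{\sqrt N}-j(m)I-\frac1N\int\frac{d(Y^*P(\lambda)Y)}{\lambda-j(m)}.$$
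Put $g_k=-\int\pi_{k-1}\,d(\mathcal B\circ F)$ for $k\ge2$. By orthonormality these matrices are independent and standard. Now (1), (3) and $-j(m)-m=1/m$ give the bound for $S_N$. Inversion gives the bound for $G_N$, since the quadratic term is $O_\prec(1/(N\rho))$.

For the last assertion, bound the integral in (3) by $C\sup\|E\|/\operatorname{Im}j(m)$, and note that $\rho\ge c\operatorname{Im}j(m)$ on the given set. ∎

For a general $U$ there are no independent columns to work with. We add the rows of $W$ one at a time instead, using the following lemma at each step.

**Lemma 6.** *Assume* (a1) *and* (a2). *Let $x\in\mathbb F^N$ be independent of $W$, with entries that are independent copies of $\xi$. There is a standard Brownian bridge $\mathcal B$ with values in $\mathbb F^{1\times n}$, independent of $W$, such that*
$$\sup_\lambda\|x^*(P(\lambda)-F(\lambda))U-\mathcal B(F(\lambda))\|\prec N^{-1/2}.$$

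*Proof.* Split $\mathbb R$ dyadically into intervals $J$ with $F(J)=2^{-l}$, for $0\le l\le\log_2N$. By (5), the vectors $v_a=\sqrt N\,(e_a^*(P(J)-F(J))U)_J$ have norm $O_\prec(1)$. Apply Proposition 4(L) given $W$. It yields a standard Gaussian $g\in\mathbb F^N$, independent of $W$, with
$$\|(x-g)^*(P(J)-F(J))U\|\prec N^{-1/2}\quad\text{for all these }J.$$

Given $W$, the vectors $S_J=g^*P(J)U$ are independent for disjoint $J$ and have covariance $U^*P(J)U$. Regress the left half $J'$ of $J$ on $J$:
$$S_{J'}=S_JK_J+\gamma_JD_J^{1/2}.$$
The vectors $S_{\mathbb R}$ and $\gamma_J$ are independent and standard; if $D_J$ is singular, complete $\gamma_J$ by independent noise. Use them in Lévy's construction of a Brownian motion in the time $F$. Its increments satisfy
$$\bar S_{\mathbb R}=S_{\mathbb R},\qquad\bar S_{J'}=\tfrac12\bar S_J+\tfrac12F(J)^{1/2}\gamma_J.$$
For $F(J)\ge N^{-1+\varepsilon}$, (5) gives
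$$K_J=\tfrac12I+O_\prec\big((NF(J))^{-1/2}\big),\qquad D_J^{1/2}=\tfrac12F(J)^{1/2}I+O_\prec(N^{-1/2}).$$
Also $\|S_J\|\prec F(J)^{1/2}$. On each half of $J$ the difference $S-\bar S$ is therefore $\frac12(S_J-\bar S_J)+O_\prec(N^{-1/2})$. By induction it is $O_\prec(N^{-1/2})$ on all these intervals.

Let $\mathcal B$ be the bridge of the Brownian motion. A half-line is a union of $O(\log N)$ such intervals and a remainder of mass $O(N^{-1+\varepsilon})$. By (5), the remainder contributes $O_\prec(N^{-1/2+\varepsilon})$ to either process. The construction does not depend on $\varepsilon$. ∎

**Theorem 7.** *Assume* (a1) *and* (a2). *There is a coupling of $W$ and $\Gamma$ for which* (10) *holds on every $\mathbf D_{N,\omega}$ with the right side replaced by*
$$\epsilon(m)=N^{-1/2}+\frac1{Nd(m)}.$$

*Proof.* It suffices to prove the bound for $G_N$ when $|m|\ge1/2$. Inversion and the maximum principle give the rest. By a net argument we may fix $m$ with $|\operatorname{Im}m|\ge N^{-10}$. All variables below then have polynomially bounded moments.

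*I: Minors.* Permute the coordinates so that the rows $u_k$ of $U$ have nonincreasing norms. Then $\|u_k\|^2\le n/k$. Let $k_0=\lceil(1-\frac1{4n})N\rceil$. For $k\ge k_0$, let $W_k$ be the leading $k\times k$ minor of $W$, and let $U_k$ consist of the first $k$ rows of $U$. Put
$$t_k=k/N,\qquad z_k=-m^{-1}-t_km,\qquad R_k=(W_k-z_k)^{-1},\qquad A_k=U_k^*(R_k-m)U_k.$$
Thus $A_N=G_N(m)-mI$.

The matrix $W_k/\sqrt{t_k}$ is a Wigner matrix, and $z_k/\sqrt{t_k}=j(m_k)$ with $m_k=\sqrt{t_k}\,m$. We have $\rho(m_k)\ge c(\rho(m)+1-t_k)$ and $|1-m_k^2|\ge|1-m^2|/2$, so Lemma 2 applies at $m_k$. With $d_k=d(m_k)$ and $\psi_k=(N\rho(m_k))^{-1/2}$,
$$d_k\ge d(m)/2,\qquad\psi_k^2/2\le\frac1{Nd_k}\le\psi_k,\qquad\sum_{k<N}\psi_k^2\le C\log N.\tag{12}$$
Since $d_{k_0}\ge c$, (3) and (5) give $\|A_{k_0}\|\prec N^{-1/2}$.

*II: One step.* Let $R=(W_k-z_{k+1})^{-1}$, so that $R-R_k=-\frac mNRR_k$. By (6),
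$$\|R\|\prec d_k^{-1},\qquad\frac{\|RU_k\|^2}N+\frac{\|R\|_{\rm HS}^2}{N^2}\prec\psi_k^2,\qquad\frac{\operatorname{tr}R}N=t_{k+1}m+O_\prec\Big(\frac1{Nd_k}\Big).$$
Let $x$ and $w$ be the new column and the new diagonal entry of $W_{k+1}$. Let $u=u_{k+1}$, and let $\mathbb E_k$ denote expectation given the first $k$ steps. Put
$$\chi_k=x^*RU_k,\qquad\tilde\chi_k=U_k^*Rx,\qquad r=(w-z_{k+1}-x^*Rx)^{-1},\qquad\theta=(1-\mathbb E_k)(x^*Rx-w).$$
Then $\chi_k,\tilde\chi_k,\theta$ are $O_\prec(\psi_k)$, and $r=m+m^2\theta+O_\prec(1/(Nd_k))$. The Schur formula reads
$$U_{k+1}^*R_{k+1}U_{k+1}=U_k^*RU_k+r(\tilde\chi_k-u^*)(\chi_k-u).$$
Moreover $\mathbb E_k\tilde\chi_k\chi_k=N^{-1}U_k^*R^2U_k$, which gives
$$U_k^*(R-R_k)U_k=-m\,\mathbb E_k\tilde\chi_k\chi_k+O_\prec\big(\psi_k^2/(Nd_k)\big).$$
Using $\|u\|\le CN^{-1/2}$, we arrive at
$$A_{k+1}-A_k=m(1-\mathbb E_k)\tilde\chi_k\chi_k+m^2\theta\tilde\chi_k\chi_k-m(\tilde\chi_ku+u^*\chi_k)+O_\prec\Big(\frac{\psi_k^2}{Nd_k}+\frac{\psi_k^2}{\sqrt N}+\frac{\psi_k}N\Big).$$

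By (12), the error terms sum to $O_\prec(\epsilon)$. The third terms are martingale increments of size $\psi_kN^{-1/2}$, so they also sum to $O_\prec(\epsilon)$. In the second term, expanding the fourth moments of $x$ gives
$$\|\mathbb E_k\theta\tilde\chi_k\chi_k\|\le CN^{-2}\|R\|\,\|RU_k\|^2\prec\frac{\psi_k^2}{Nd_k}.$$
Its centred part is a martingale increment of size $\psi_k^3\le C\psi_k\epsilon$. Hence
$$A_N=m\sum_{k_0\le k<N}(1-\mathbb E_k)\tilde\chi_k\chi_k+O_\prec(\epsilon).\tag{13}$$

*III: A universal model.* The matrix $Q_k=U_k^*U_k$ satisfies $\|I-Q_k\|\le n(N-k)/k\le1/3$. At step $k$ apply Lemma 6, with fresh auxiliary randomness, to $W_k/\sqrt{t_k}$, $U_kQ_k^{-1/2}$ and $\sqrt Nx$. The resulting bridge $\mathcal B_k$ is independent of all earlier steps. So the bridges are i.i.d., and they do not depend on $m$. Put
$$\chi_k^\circ=\frac1{\sqrt N}\int\frac{d\mathcal B_k(F(\lambda))}{\sqrt{t_k}\lambda-z_{k+1}},$$
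and define $\tilde\chi_k^\circ$ in the same way from $\mathcal B_k^*$.

We have $\|x^*U_k\|\prec N^{-1/2}$ and $\|I-Q_k^{1/2}\|\psi_k\le CN^{-1/2}$. Together with Lemma 6 and (3), this gives $\chi_k-\chi_k^\circ=O_\prec(\epsilon)$, and likewise for $\tilde\chi_k$. Replacing $\chi,\tilde\chi$ by $\chi^\circ,\tilde\chi^\circ$ in (13) changes the sum by a martingale with increments $O_\prec(\psi_k\epsilon)$. Therefore
$$G_N(m)=mI+m\sum_k\big(\tilde\chi^\circ_k\chi_k^\circ-\mathbb E\tilde\chi_k^\circ\chi_k^\circ\big)+O_\prec(\epsilon).$$
The sum is a function of the bridges alone and does not involve $U$. Carry out the same construction for a copy of $W$ with $U=[e_1,\dots,e_n]$, and attach $\Gamma$ to that copy by Theorem 5. Gluing the two couplings along $(\mathcal B_k)$ finishes the proof. ∎

No law independent of $U$ can in general improve the term $N^{-1/2}$ to $o(N^{-1/2})$. Indeed, for sign entries, $\sqrt N\,U^*WU$ is discrete for coordinate vectors and asymptotically Gaussian for flat ones.

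Define
$$\mathcal Z(\lambda)=-\sum_{k\ge0}g_k\int_{-\infty}^\lambda\pi_{k+1}\,dF.$$
If $g_0$ and $g_1$ were standard, this would be a standard Brownian bridge in the time $F(\lambda)$. In general it differs from one by two Lipschitz terms.

**Corollary 8.** *In the coupling of Theorem 5,*
$$\sup_{\lambda\in\mathbb R}\big\|U^*P(\lambda)U-F(\lambda)I-N^{-1/2}\mathcal Z(\lambda)\big\|\prec N^{-1}.$$
*In the coupling of Theorem 7, the increment of the same expression over $J$ is $O_\prec(N^{-1}+N^{-1/2}|J|)$, simultaneously for all intervals $J$ in a fixed compact subset of $(-2,2)$.*

*Proof.* By (1), the Stieltjes transform of $d\mathcal Z$ is $-m^2\Gamma(m)$. The function $\mathcal Z$ is Hölder of every order below $1/2$. So for $\eta=N^{-1+\omega}$, formula (4) holds for $d\mathcal Z$ with error $O_\prec(\eta^{1/2})$. For $F$ and for the measures $v^*U^*P(\cdot)Uv$ it holds with error $O_\prec(\eta)$.

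For $J=[-3,\lambda]$, integrate the second bound of Theorem 5 along a rectangular path of height $1$. This gives $O_\prec(N^{-1})$. For the second assertion use Theorem 7 and the height $\max(|J|,\eta)$. Since $\omega$ is arbitrary, both claims follow. ∎

The function $P(\lambda)_{11}$ has a jump of at least $1/N$, while its approximant is continuous. The exponent in the first bound is therefore optimal.

### 3.2. The spectrum

To pass from functions to their zeros, we show that $\Gamma$ cannot nearly satisfy a polynomial equation along a curve. A *continuum* is a compact connected set.

**Lemma 9.** *Fix $D,\kappa,\delta>0$. With high probability the following holds for every nonzero polynomial $\Phi$ on $\mathbb C\times\mathcal V$ of degree at most $D$. Let $\mathcal C\subset\{\rho\ge1/N\}$ be a continuum such that every $m\in\mathcal C$ admits $E\in\mathcal V$ with*
$$\Phi(m,\Gamma(m)+E)=0,\qquad\|E\|\le N^{-\kappa}\rho(m)^{-1/2}.$$
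*Then $|m-m'|\le\delta\rho(m)$ for all $m,m'\in\mathcal C$.*

*Proof.* We may assume $\delta\le1/8$. Take a deterministic set of $O(N^2)$ centres $m_0$, such that each $m$ with $\rho(m)\ge1/N$ is within $\rho(m)/8$ of one of them. For a centre put $r=\rho(m_0)$ and $Y(u)=\sqrt r\,\Gamma(m_0+ru)$. Then $\|Y(u)\|\prec1$ for $|u|\le3/4$.

We claim that for each small $\varepsilon>0$, with high probability,
$$\max_{|u|\le1/2}|\Psi(u,Y(u))|\ge N^{-\varepsilon}\tag{14}$$
for all centres and all polynomials $\Psi$ of degree at most $D$ with coefficient norm one.

Fix a large integer $k$. Put $u_l=\pm\mathrm i(k+l)/(4k)$ for $1\le l\le k$, with the sign pointing away from the real axis. Consider the points $m_0+ru_l$ and their conjugates, and call them $w_1,\dots,w_{2k}$. They satisfy $|w_i|\ge c$, $\rho(w_i)\asymp r$ and $|w_i-w_l|\ge r/(4k)$ for $i\ne l$.

Given $g_0$ and $g_1$, the coordinates of $\Gamma$ in an orthonormal basis of $\mathcal H$ are independent Gaussian series with real coefficients. At these points each has covariance matrix $\frac2\beta[w_i^2\bar w_l^2/(1-w_i\bar w_l)]$. Cauchy's formula gives
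$$\det\Big[\frac1{1-w_i\bar w_l}\Big]=\prod_i\frac1{1-|w_i|^2}\prod_{i<l}\Big|\frac{w_i-w_l}{1-w_i\bar w_l}\Big|^2\ge c_kr^{-2k}.$$
Hence $(Y(u_l))_l$, and each of its subfamilies, has a density bounded by a constant $C_k$.

Fix $\Psi$. By Lagrange interpolation, the coefficient norm of $\Psi(u_l,\cdot)$ is at least $c_k$ for all but $D$ indices $l$. For such $l$ and $L\ge1$, the multivariate Remez inequality [6] gives
$$\operatorname{vol}\{Y\in\mathcal V:\ \|Y\|\le L,\ |\Psi(u_l,Y)|\le t\}\le C_kL^{2\nu}t^{1/D},\qquad\nu=\dim_{\mathbb C}\mathcal V.$$
Take $t=2N^{-\varepsilon}$ and $L=N^{\varepsilon/(4\nu D)}$. The probability that $\|Y(u_l)\|\le L$ and $|\Psi(u_l,Y(u_l))|\le t$ for all $l$ is at most $C_kN^{-\varepsilon(k-D)/(2D)}$. An $N^{-1}$-net of polynomials $\Psi$ has size $N^{C(D,n)}$, independently of $k$. Since $k$ is arbitrary, a union bound proves (14).

Suppose now that $\mathcal C$ violates the conclusion. For some centre, a subcontinuum of $\mathcal C$ lies in $\{|u|\le1/2\}$ and has diameter at least $\delta/2$ in the variable $u$. Let $\Psi$ be the normalisation of $\Phi(m_0+ru,r^{-1/2}Y)$, and put $f(u)=\Psi(u,Y(u))$. With high probability, $|f|\le N^\varepsilon$ on $\{|u|\le3/4\}$ and $|f|\le N^{\varepsilon-\kappa}$ on the subcontinuum.

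Seen from $\{|u|\le1/2\}$, the subcontinuum has harmonic measure at least $\vartheta(\delta)>0$ in the larger disc. The two-constants theorem gives $|f|\le N^{\varepsilon-\vartheta\kappa}$ on $\{|u|\le1/2\}$. This contradicts (14) if $2\varepsilon<\vartheta\kappa$. ∎

We add the assumption

**(a3)** $a,b$ are fixed scalar polynomials, the rational function $b/a$ is not constant, and all common zeros of $a$ and $b$ lie in $\Lambda=(b/a)^{-1}([-2,2])$.

For $z\notin\Lambda$ put $\mu(z)=m(b(z)/a(z))$. For $C(z)\in\mathbb C^{n\times n}[z]$ define
$$X_N(z)=a(z)W-b(z)I+UC(z)U^*,$$
$$K(z)=C(z)+\frac{a(z)}{\mu(z)}I,\qquad K_N(z)=K(z)+\frac{a(z)}{\sqrt N}\Gamma(\mu(z)).$$
These functions are holomorphic off $\Lambda$, since $a/\mu=-b-a\mu$. The eigenvalues of $X_N$ are the zeros of $\det X_N$.

If $U=[e_1,\dots,e_n]$, we use the coupling of Theorem 5 and the set
$$\mathbf T_{N,\omega}=\{z\notin\Lambda:\ |z|\le\omega^{-1},\ \mu(z)\in\mathbf D_{N,\omega}\}.$$
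For any other $U$ we use the coupling of Theorem 7, and add the condition $\rho(\mu(z))\le N^{-\omega}$ to this definition.

**Theorem 10.** *Assume* (a1)–(a3), *and fix $D,\delta>0$ and $\omega\in(0,1)$. With high probability the following holds for all $C(z)$ of degree at most $D$ simultaneously.*

*There is a one-to-one pairing of some eigenvalues $\lambda$ of $X_N$ with some zeros $\lambda'$ of $\det K_N$, both counted with multiplicities. It includes every eigenvalue and every zero lying in $\mathbf T_{N,\omega}$, and each pair satisfies*
$$|\lambda-\lambda'|\le\delta\operatorname{dist}(\lambda,\Lambda).$$

*Proof.* We may take $\delta$ small. Put $E(m)=\sqrt N(S_N(m)-m^{-1}I)-\Gamma(m)$ and
$$K^t(z)=K_N(z)+t\,\frac{a(z)}{\sqrt N}E(\mu(z)),\qquad0\le t\le1.$$
By Theorem 5 or 7 and by (2), with high probability $\|E\|\le N^{-\omega/5}\rho^{-1/2}$ on $\mu(\mathbf T_{N,\omega/2})$. The Schur formula gives
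$$\det X_N=\det(aU_\perp^*WU_\perp-bI)\,\det K^1.$$
By (W1) and (2), the first factor has no zeros in $\mathbf T_{N,\omega/2}$. These events do not involve $C$. Let $\mathcal O$ be the compact set of those $z\in\mathbf T_{N,\omega/2}$ at which $\det K^t(z)=0$ for some $t\in[0,1]$.

*I: Elimination.* Write $b/a=b_0/a_0$ in lowest terms, and define the resultant
$$\Phi(m,Y)=\operatorname{Res}_z\Big(\det\big[mC(z)+a(z)(I+mN^{-1/2}Y)\big],\ mb_0(z)+(1+m^2)a_0(z)\Big).$$
Its degree is bounded independently of $C$ and $N$. It is a nonzero polynomial on $\mathbb C\times\mathcal V$. Indeed, for generic $m$ the second polynomial has full degree and $a$ does not vanish at its roots, so a large scalar $Y$ gives $\Phi\ne0$.

If $\det K^t(z)=0$, then $\Phi(m,\Gamma(m)+tE(m))=0$ at $m=\mu(z)$. Let $\mathcal C\subset\mathcal O$ be a continuum and $z_0\in\mathcal C$. For any fixed $\delta'>0$, Lemma 9 gives
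$$|\mu(z)-\mu(z_0)|\le\delta'\rho(\mu(z_0)),\qquad z\in\mathcal C.\tag{15}$$

*II: Return to the variable $z$.* Put $r_0=\operatorname{dist}(z_0,\Lambda)$. We claim that for small $\delta'$, depending only on $\delta,\omega,a,b$, the bound (15) forces $|z-z_0|\le\delta r_0$ on $\mathcal C$.

Otherwise there is a sequence with $\delta'\to0$ and with continua of diameter at least $\delta r_0$ inside the discs $|z-z_0|\le\delta r_0$. If $r_0$ stays away from zero along a subsequence, $\mu$ is constant on a nondegenerate limit continuum. This is impossible.

If $r_0\to0$, consider the functions $(b/a)(z_0+r_0u)-(b/a)(z_0)$, divided by their maxima on $|u|\le1$. A subsequence converges to a nonzero polynomial. The disc $|u|\le1$ touches $\Lambda$, so each maximum is at least $c\,d(\mu(z_0))$. On the continuum, (15) bounds the undivided function by $C\delta'd(\mu(z_0))$. The limit polynomial thus vanishes on a nondegenerate continuum, which is again impossible.

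*III: The pairing.* By (15) and step II, no continuum in $\mathcal O$ joins $\mathbf T_{N,\omega}$ to the boundary of $\mathbf T_{N,\omega/2}$. The separation theorem for compact sets gives an open set containing $\mathcal O\cap\mathbf T_{N,\omega}$, relatively compact in the interior of $\mathbf T_{N,\omega/2}$, whose boundary misses $\mathcal O$.

By Rouché's theorem, the number of zeros of $\det K^t$ in this set is constant, and the zeros can be labelled continuously in $t$. Each labelled path is a continuum in $\mathcal O$. Pair its two endpoints and apply step II. ∎

**Remark 11.** The coefficients of $C$ may depend on $N$, and even on $W$. The theorem contains the families studied in [19], for Wigner matrices and fixed rank:

- sums $W+A$;
- products $HW$ with $H=H_0\oplus I$ invertible, through $C(z)=z(I-H_0^{-1})$;
- the choice $a=1$, $b=p(z)$ with $p$ nonconstant;
- the choice $a=z$, $b=-z^2$.

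For the matrices $W+\mathrm ite_1e_1^*$ of [9, 14], it pairs the eigenvalues in $\mathbf T_{N,\omega}$ with the solutions of $\mathrm it+m^{-1}+N^{-1/2}\Gamma(m)=0$, for all $t$ at once.

## 4. Analysis of degenerate matrix polynomials

For a constant perturbation of $W-zI$, the function $\det K$ cannot vanish identically. For polynomial perturbations it can, because $m$ is algebraic. The next theorem uses only the macroscopic part of Theorem 5. Theorem 10 continues the description towards $\Lambda$.

**Theorem 12.** *Assume* (a1) *and* (a3), *let $U=[e_1,\dots,e_n]$, and let $C(z)$ be fixed. Suppose that $K$ has generic corank $k\ge1$ on a component $\Omega$ of $\mathbb C\setminus\Lambda$. Put*
$$f(z,Y)=\lim_{s\to0}s^{-k}\det\big(K(z)+s\,a(z)Y\big).$$
*Then $f(z,\Gamma(\mu(z)))$ is almost surely not identically zero on $\Omega$. The eigenvalues of $X_N$ in $\Omega$ converge in distribution, in the vague topology, to its zeros. Every nonempty open subset of $\Omega$ contains an eigenvalue with probability bounded away from zero for large $N$. In particular, $X_N(z)^{-1}$ has no limit law in the sense of* [19] *on any such set.*

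*Proof.* At a generic point $z$ we have $f(z,Y)=c(z)\det(LYR)$ with $c(z)\ne0$. Here the rows of $L$ and the columns of $R$ are bases of the left and right kernels of $K(z)$. The lower powers of $s$ vanish identically. So $f$ is holomorphic in $z$ and homogeneous of degree $k$ in $Y$.

At such a point $f$ does not vanish on all symmetric $Y$. To see this, regard both kernels as subspaces of $\mathbb C^n$ and take a basis $(c_i)$ of their intersection. Complete it by $(l_i)$ and $(r_i)$ to bases of the two kernels. Consider a symmetric form that pairs $c_i$ with $c_i$ and $l_i$ with $r_i$, all other pairings being zero. It pairs the two kernels nondegenerately.

For non-real $m$ the matrix $\Gamma(m)$ has a density on $\mathcal V$, which proves the first claim. By Theorem 5,
$$N^{k/2}\det K^1(z)-f(z,\Gamma(\mu(z)))\to0$$
locally uniformly in probability. The law of $\Gamma$ does not depend on $N$, so Hurwitz's theorem gives the convergence of the zeros.

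In a given open set choose a generic point $z_1$ with $m_1=\mu(z_1)$ non-real, and $Y_0\in\mathcal V$ with $f(z_1,Y_0)\ne0$. Take a small closed disc around $m_1$ that misses the real axis. Apply Runge's theorem to this disc and its conjugate. It shows that polynomials divisible by $m^2$, with coefficients in $\mathcal H$, approximate every holomorphic $\mathcal V$-valued function on the disc.

With positive probability, $\Gamma$ is therefore uniformly close to $(m-m_1)Y_0$ there. The function $(\mu(z)-m_1)^kf(z,Y_0)$ has an isolated zero at $z_1$, and this zero persists by Rouché's theorem. Finally, a limit law in the sense of [19] requires the set to be free of eigenvalues with high probability. ∎

**Example 13.** Consider the monic self-adjoint quadratic polynomial
$$X_N(z)=z^2I+zW+I-e_1e_1^*.$$
Here $a=z$, $b=-(z^2+1)$ and $C=-1$. The set $\Lambda$ is the unit circle, and $\mu(z)=z$ inside it. Hence, on the unit disc,
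$$K(z)\equiv0,\qquad K_N(z)=N^{-1/2}z\sum_{k\ge0}g_kz^k.$$
The coefficients $g_k$ are real, and for $k\ge2$ they are i.i.d. Gaussian. Apart from one eigenvalue at $0$, the eigenvalues in the disc converge to the zeros of this random power series.

By Theorem 10, eigenvalues and zeros are matched individually in the whole region $N(1-|z|)|1-z^2|^2\ge N^\omega$. If $e_1$ is replaced by any deterministic unit vector in $\mathbb F^N$, the matching holds in the part of that region where $1-|z|\le N^{-\omega}$.

**Example 14.** The same degeneracy occurs for a linear pencil with singular leading coefficient. Take $a=1$, $b=z$ and
$$C(z)=\begin{bmatrix}z&-1\\1&0\end{bmatrix}.$$
Then $\det K(z)=m^{-2}(m^2+zm+1)\equiv0$. By Theorem 12, every nonempty open subset of $\mathbb C\setminus[-2,2]$ contains an eigenvalue of $W-zI+C(z)\oplus0$ with probability bounded away from zero for large $N$.
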